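# A Short Convergence Proof for Bayesian Domain Reweighting via the KL Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Domain Reweighting (ByDoRe) learns a distribution over pre-training data mixtures while training a proxy model. Its main theorem, stated by Yuan et al. (2026), bounds the smallest expected squared meta-gradient over $T$ steps by $\mathcal O(1/\sqrt T)+\mathcal O(\epsilon^4)$, where $\epsilon$ is a finite-difference step. The existing argument follows the meta-objective, which moves with the proxy model. It needs a Hessian estimate, a drift estimate and an unproved summability claim. This paper follows the KL regularizer alone, which removes all three. The theorem then follows from one descent inequality, with the original assumptions, step sizes and rate. We also prove the companion guarantee for the training objective with a suitable step-size schedule, and show that its constant-step version does not follow from the assumptions.

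## 1. Introduction

The mixture of domains in a pre-training corpus strongly affects the resulting language model, and several methods learn this mixture during training (Xie et al., 2023; Fan et al., 2024). ByDoRe (Yuan et al., 2026) places a variational distribution on the mixture. It alternates a gradient step on a proxy model with a step on a meta-objective, which is a validation loss plus a KL regularizer.

The analysis of Yuan et al. follows the pattern of Meta-Weight-Net (Shu et al., 2019). It first proves that the meta-objective is smooth by differentiating twice through a lookahead step. It then estimates separately how the two updates change that objective. The model update leaves a drift term, namely the sum over time of the step size times the expected norm of the training gradient. This sum is asserted to stay bounded, but under the stated assumptions it can diverge (Appendix B).

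The drift need not be estimated at all. The validation loss depends on the mixture only through one model step of size $\eta$, so it contributes $\mathcal O(\eta)$ to the meta-gradient. The meta-update is therefore a slightly perturbed gradient step on the KL regularizer. That function is nonnegative, is smooth by assumption, and does not involve the model. Table 1 compares the two arguments.

**Table 1.** Ingredients of the two proofs of meta-objective convergence.

| Ingredient | Yuan et al. (2026) | This paper |
|---|---|---|
| Function that is telescoped | Meta-objective | KL regularizer |
| Smoothness lemma for the meta-objective | Needed | Not needed |
| Second derivatives of losses or weights | Needed | Not needed |
| Analysis of the model update | Needed | Not needed |
| Step-size cap to absorb a quadratic term | Needed | Not needed |
| Summability of the drift | Asserted | Not needed |

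The paper makes three contributions.

(1) We give a short, self-contained proof of the main theorem, with explicit constants.

(2) We prove the companion training guarantee at its stated rate, using a meta step size that drops once. The main theorem holds for the same run.

(3) We show by example that the assumptions do not give this training rate with the constant step sizes of Yuan et al.

## 2. Methods

### 2.1 Preliminaries

**Problem Setup.** We use the formal setting of Yuan et al. (2026, Appendix B.1). A model $\theta$ has domain losses $\ell_1(\theta),\dots,\ell_K(\theta)$ and average validation loss $V(\theta)$. A parameter $\Phi$ determines a distribution $q_\Phi$ on the simplex and mean weights $\bar{\mathbf w}(\Phi)$. For a prior $p$ and $\lambda\ge0$, put

$$
\mathcal L_{\rm tr}(\theta,\Phi)=\sum_{k=1}^K\bar w_k(\Phi)\ell_k(\theta),
\qquad
R(\Phi)=\lambda\,\mathrm{KL}(q_\Phi\|p)\ge0 .
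$$

**Meta-Objective.** In that setting, the negative evidence lower bound (ELBO) is defined through a one-step lookahead:

$$
\mathcal L_{\rm meta}(\Phi;\theta)=V\big(\theta-\eta\nabla_\theta\mathcal L_{\rm tr}(\theta,\Phi)\big)+R(\Phi). \tag{1}
$$

### 2.2 Learning Algorithm

**Updates.** From a fixed initial point, ByDoRe iterates

$$
\theta_{t+1}=\theta_t-\eta\, g_{\theta_t},\qquad
\Phi_{t+1}=\Phi_t-\gamma_t\, g_{\Phi_t}. \tag{2}
$$

The vectors $g_{\theta_t}$ and $g_{\Phi_t}$ estimate, respectively,

$$
v_t=\nabla_\theta\mathcal L_{\rm tr}(\theta_t,\Phi_t),
\qquad
h_t=\nabla_\Phi\mathcal L_{\rm meta}(\Phi_t;\theta_t).
$$

Thus $-h_t$ is the ELBO gradient. The first estimator is a mini-batch gradient. The second uses a central difference along a validation-gradient direction $\Delta_t$:

$$
g_{\Phi_t}=\frac{\eta}{2\epsilon}\sum_{k=1}^K\big[\ell_k(\theta_t+\epsilon\Delta_t)-\ell_k(\theta_t-\epsilon\Delta_t)\big]\nabla\bar w_k(\Phi_t)+\nabla R(\Phi_t). \tag{3}
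$$

The theorems use only the bias and variance bounds assumed for these estimators, so they also cover noisy evaluations of (3).

**Step Sizes.** Yuan et al. take $\eta=\min\{1/L,c_2/\sqrt T\}$ and $\gamma=\min\{1/(6L_\Phi),c_1/\sqrt T\}$. Here $L$ and $L_\Phi$ are smoothness constants, bounded uniformly in $T$, and $\sqrt T\ge\max\{c_1L_\Phi,c_2L\}$. We use only the consequence

$$
\eta=\frac{c_2}{\sqrt T},\qquad \frac{c_1}{6\sqrt T}\le\gamma\le\frac{c_1}{\sqrt T}. \tag{4}
$$

For $T\ge2$ we consider two schedules:

- **Constant:** $\gamma_t=\gamma$ for all $t$, as in Yuan et al.
- **Single-drop:** $\gamma_t=\gamma$ for $t<\lceil T/2\rceil$, and $\gamma_t=\gamma/\sqrt T$ afterwards.

### 2.3 Theoretical Guarantees

Assumptions 1–6 are those of Yuan et al. and are listed in Appendix A.1. All implied constants are independent of $T$ and $\epsilon$.

**Theorem 2.1 (Meta-Objective Convergence).** *Under Assumptions 1–6, with either schedule,*

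$$
\min_{0\le t<T}\mathbb E\|h_t\|^2\le\mathcal O(1/\sqrt T)+\mathcal O(\epsilon^4).
$$

This is the main theorem of Yuan et al., both as stated in their text (Theorem 2.1) and in its detailed form (Theorem B.2). The whole proof is in Appendix A.2.

**Theorem 2.2 (Training Objective Convergence).** *Under Assumptions 1–6, with the single-drop schedule,*

$$
\min_{0\le t<T}\mathbb E\|v_t\|^2\le\mathcal O(1/\sqrt T)+\mathcal O(\epsilon^2). \tag{5}
$$

*With the constant schedule, (5) holds if $\sum_{t<T}\gamma\,\mathbb E\|h_t\|=\mathcal O(1)$. Without that condition, the bound $\mathcal O(T^{-1/4})+\mathcal O(\epsilon^2)$ holds.*

The first part proves their Theorem 2.2, which leaves the step sizes to be chosen. Their Theorem B.3 claims (5) for constant steps, and its proof asserts the summability condition above. The next result shows that some additional condition is necessary.

**Proposition 2.3 (Limitation of Constant Steps).** *There are fixed functions $\ell_k,V,\bar{\mathbf w},R$ satisfying Assumptions 1–6 with exact gradients, and a fixed initial point, for which the constant schedule gives $\min_{t<T}\|v_t\|^2\ge cT^{-1/3}$ for all large $T$ and all $\epsilon>0$. Here $c>0$ is an absolute constant.*

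Theorem 2.2 and Proposition 2.3 are proved in Appendices A.3 and B. Neither is used in the proof of the main theorem.

## 3. Related Work

One-step meta-reweighting was developed by Ren et al. (2018) and Shu et al. (2019), and the central difference in (3) is of the kind used in DARTS (Liu et al., 2019). The chain-rule formula (7) below, including its factor $\eta$, is standard in this literature and also appears in Yuan et al. Shu et al. take a model step of order $1/T$, which keeps the total drift bounded. That argument is unavailable for steps of order $1/\sqrt T$. Das et al. (2026) study the different question of whether short lookaheads find good mixtures, and show that a single step can fail.

Telescoping a descent inequality is the usual method for nonconvex stochastic gradient descent (Ghadimi & Lan, 2013). Our calculation is closest to the biased-gradient version of Ajalloeian & Stich (2020, Lemmas 2–3). The new step is to apply it to the regularizer and treat the entire validation gradient as bias. In Theorem 2.2, paying for the movement of the objective is familiar from learning under distribution shift (Fahrbach et al., 2023). Slowing one of two coupled updates is the two-timescale idea (Borkar, 1997).

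## 4. Conclusion

The main convergence theorem for ByDoRe follows from one descent inequality for its KL regularizer. The proof also clarifies what the theorem measures. Since $\|h_t-\nabla R(\Phi_t)\|^2=\mathcal O(1/T)$, the guarantee is equivalent to the same guarantee for the regularizer alone. A guarantee on the validation quality of the learned mixture would need a finer criterion.

## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5), 1997.
- Das, R., Patel, N., Razaviyayn, M., and Mirrokni, V. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
- Fahrbach, M., Javanmard, A., Mirrokni, V., and Worah, P. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634, 2023.
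- Fan, S., Pagliardini, M., and Jaggi, M. DoGE: Domain reweighting with generalization estimation. *ICML*, 2024.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
- Liu, H., Simonyan, K., and Yang, Y. DARTS: Differentiable architecture search. *ICLR*, 2019.
- Ren, M., Zeng, W., Yang, B., and Urtasun, R. Learning to reweight examples for robust deep learning. *ICML*, 2018.
- Shu, J., Xie, Q., Yi, L., Zhao, Q., Zhou, S., Xu, Z., and Meng, D. Meta-Weight-Net: Learning an explicit mapping for sample weighting. *NeurIPS*, 2019.
- Xie, S. M. et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*, 2023.
- Yuan, X., Lei, K., Jin, Z., Shu, J., Meng, D., and Xu, Z. Harnessing the potential of optimizing data mixtures via Bayesian domain reweighting. arXiv:2607.27928, 2026.

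## Appendix A. Detailed Proofs of the Convergence Theorems

### A.1 Preliminaries and Assumptions

We keep the numbering of Yuan et al.

1. **Smoothness.** $\mathcal L_{\rm tr}$ and the validation losses are $C^2$ and $L$-smooth in $\theta$.
2. **Weight map.** $\bar{\mathbf w}$ is $C^2$, with $\|\nabla\bar w_k\|\le\delta$ and $\|\nabla^2\bar w_k\|\le B$.
3. **Bounded gradients.** The loss gradients $\nabla\ell_k$, $\nabla V$, $\nabla_\theta\mathcal L_{\rm tr}$ and $\nabla_\Phi\mathcal L_{\rm meta}$ have norm at most $\rho$.
4. **Regularizer.** The KL term is $C^2$ and $L_{\rm KL}$-smooth. Hence $R$ is $\Lambda$-smooth with $\Lambda=\lambda L_{\rm KL}$.
5. **Bounded losses.** $0\le\ell_k\le G_\ell$.
6. **Estimators.** We have $g_{\theta_t}=v_t+\xi_t$ and $g_{\Phi_t}=h_t+\psi_t+m_t$. The noises $\xi_t,\psi_t$ have mean zero given the iterates up to time $t$, and
$$
\mathbb E\|\xi_t\|^2\le\sigma_\theta^2,\qquad
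\mathbb E\|\psi_t\|^2\le\sigma_\Phi^2,\qquad
\mathbb E\|m_t\|^2\le c_b\epsilon^4 .
$$

Assumptions 3 and 6 are written as Yuan et al. use them. Their Assumption 3 bounds the gradients of the loss functions in general. It displays the last two bounds, and the first two are invoked in the proof of their Lemma B.1. Their proofs also take the noise means conditionally.

By Assumptions 3 and 6,

$$
\mathbb E\|g_{\Phi_t}\|^2\le Q:=3(\rho^2+\sigma_\Phi^2+c_b\epsilon^4).
$$

We use the elementary descent inequality: if $\nabla f$ is $H$-Lipschitz, then $f(z+y)\le f(z)+\langle\nabla f(z),y\rangle+\frac H2\|y\|^2$.

### A.2 Convergence Analysis of the Meta-Objective

**Theorem A.1.** *Suppose that $\|\nabla\bar w_k\|\le\delta$ and that Assumptions 3, 4 and 6 hold. Put $\kappa=K\rho^2\delta$. If the first $n$ iterations use any fixed step sizes $\eta,\gamma>0$, then*

$$
\frac1n\sum_{t<n}\mathbb E\|h_t\|^2\le\frac{2R(\Phi_0)}{\gamma n}+\Lambda Q\gamma+\kappa^2\eta^2+c_b\epsilon^4. \tag{6}
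$$

*Proof.* Differentiating (1) gives $h_t=\nabla R(\Phi_t)+u_t$, where

$$
u_t=-\eta\sum_{k=1}^K\big\langle\nabla V(\theta_t-\eta v_t),\nabla\ell_k(\theta_t)\big\rangle\nabla\bar w_k(\Phi_t),
\qquad\text{so}\qquad \|u_t\|\le\kappa\eta. \tag{7}
$$

Apply the descent inequality to $R$ and take expectations. Since $\psi_t$ has conditional mean zero, it drops out of the linear term:

$$
\mathbb E R(\Phi_{t+1})\le\mathbb E R(\Phi_t)-\gamma\,\mathbb E\langle h_t-u_t,\,h_t+m_t\rangle+\tfrac12\Lambda Q\gamma^2 .
$$

For any vectors $h,u,m$,

$$
2\langle h-u,h+m\rangle=\|h\|^2-\|u\|^2-\|m\|^2+\|h-u+m\|^2 .
$$

Discarding the last square, we obtain

$$
\mathbb E\|h_t\|^2\le\frac2\gamma\,\mathbb E\big[R(\Phi_t)-R(\Phi_{t+1})\big]+\Lambda Q\gamma+\kappa^2\eta^2+c_b\epsilon^4 .
$$

Average over $t<n$ and use $R(\Phi_n)\ge0$. ∎

*Proof of Theorem 2.1.* Both schedules allow $n=\lceil T/2\rceil$. By (4), the right side of (6) is then at most

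$$
\frac{24R(\Phi_0)/c_1+3\Lambda c_1(\rho^2+\sigma_\Phi^2)}{\sqrt T}+\frac{\kappa^2c_2^2}{T}+(1+3\Lambda c_1)\,c_b\epsilon^4 .
$$

A minimum is at most an average, so the theorem follows. ∎

**Remark 1.** The proof never uses the update rule for $\theta_t$. It applies unchanged if the base point $\theta$ in (1) is held fixed.

**Remark 2.** If (3) is evaluated exactly, the $\epsilon^4$ term can be removed. Each $\ell_k$ is $\rho$-Lipschitz and $\|\Delta_t\|\le\rho$, so the finite-difference term in (3) has norm at most $\kappa\eta$ for every $\epsilon$. By (7), $\|g_{\Phi_t}-h_t\|\le2\kappa\eta$. The same proof then applies with $\psi_t=0$ and with $4\kappa^2\eta^2$ in place of $c_b\epsilon^4$.

### A.3 Convergence Analysis of the Training Objective

*Proof of Theorem 2.2.* Since $\|v_t\|\le\rho$, the claims are trivial for $\epsilon>1$. Assume $\epsilon\le1$, so that $Q=\mathcal O(1)$.

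The gradient $\nabla_\theta\mathcal L_{\rm tr}=\sum_k\bar w_k\nabla\ell_k$ is $L$-Lipschitz in $\theta$ and $K\rho\delta$-Lipschitz in $\Phi$. The gradient $\nabla_\Phi\mathcal L_{\rm tr}=\sum_k\ell_k\nabla\bar w_k$ is $K\rho\delta$-Lipschitz in $\theta$ and $KG_\ell B$-Lipschitz in $\Phi$, and its norm is at most $D=KG_\ell\delta$. Hence $\mathcal L_{\rm tr}$ is jointly $H$-smooth with $H=L+2K\rho\delta+KG_\ell B$.

Put $f_t=\mathbb E\mathcal L_{\rm tr}(\theta_t,\Phi_t)\in[0,G_\ell]$. The descent inequality for the joint step (2) gives

$$
\eta\,\mathbb E\|v_t\|^2\le f_t-f_{t+1}+D\gamma_t\big(\mathbb E\|h_t\|+\sqrt{c_b}\,\epsilon^2\big)+\frac H2\big(\eta^2(\rho^2+\sigma_\theta^2)+\gamma_t^2Q\big).
$$

Average over $\lceil T/2\rceil\le t<T$, a range containing at least $T/3$ indices, and divide by $\eta$. By (4) and $\gamma_t\le\gamma$,

$$
\min_{t<T}\mathbb E\|v_t\|^2\le\mathcal O\Big(\frac{1+S_T}{\sqrt T}\Big)+\mathcal O(\epsilon^2),
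\qquad
S_T=\sum_{t=\lceil T/2\rceil}^{T-1}\gamma_t\,\mathbb E\|h_t\| . \tag{8}
$$

For the single-drop schedule, $\gamma_t\le c_1/T$ in this sum, so $S_T\le c_1\rho$. For the constant schedule, the summability condition gives $S_T=\mathcal O(1)$. Without that condition, Cauchy–Schwarz and (6) with $n=T$ give

$$
S_T\le\gamma T\Big(\frac1T\sum_{t<T}\mathbb E\|h_t\|^2\Big)^{1/2}=\mathcal O\big(T^{1/4}+\sqrt T\,\epsilon^2\big).
$$

Substituting into (8) proves all three claims. ∎

## Appendix B. Analysis of the Constant Schedule

In the following example, the weights circle slowly inside the simplex and the model follows with a persistent lag. The example concerns what Assumptions 1–6 imply for the recursion (2). We do not claim that it arises from the particular network used in ByDoRe.

*Proof of Proposition 2.3.*

**Construction.** Let $\theta,\Phi\in\mathbb R$, $K=3$ and $\alpha_k=2\pi k/3$. Choose smooth functions $x$ and $R\ge0$ on $\mathbb R$, with bounded first and second derivatives, such that $x(\theta)=2\sqrt\theta$ for $\theta\ge1$ and $R(\Phi)=2/\Phi$ for $\Phi\ge1$. Let $V$ be constant, and set

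$$
\bar w_k(\Phi)=\tfrac13+\tfrac16\cos(\Phi-\alpha_k),\qquad
\ell_k(\theta)=4-4\cos(x(\theta)-\alpha_k).
$$

Then $\mathcal L_{\rm tr}(\theta,\Phi)=4-\cos(\Phi-x(\theta))$, and Assumptions 1–5 hold. Since $\Delta_t=0$, formula (3) gives $g_{\Phi_t}=R'(\Phi_t)=h_t$ for every $\epsilon$. With $g_{\theta_t}=v_t$, Assumption 6 holds with no noise and no bias.

Take $c_1=c_2=1$, so that $\gamma=\eta=T^{-1/2}$ for large $T$. Start from $\theta_0=2500$ and $\Phi_0=101$. Write $x_t=x(\theta_t)$ and $d_t=\Phi_t-x_t$.

**The lag persists.** We show by induction that $x_t\ge100$, $\theta_t\ge2500$ and $d_t\in[\frac14,1]$. This holds at $t=0$. If it holds at time $t$, then $v_t=-2\sin d_t/x_t<0$, so $\theta_{t+1}>\theta_t$. Using $x^2=4\theta$, the two increments are

$$
a_t:=x_{t+1}-x_t=\frac{8\eta\sin d_t}{x_t(x_t+x_{t+1})},
\qquad
b_t:=\Phi_{t+1}-\Phi_t=\frac{2\eta}{\Phi_t^2}.
$$

Both lie in $(0,10^{-3})$. Hence $x_t\le x_{t+1}\le\Phi_t\le1.01\,x_t$, which gives

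$$
2\sin d_t\le a_t/b_t\le2.1\sin d_t .
$$

Therefore $d_{t+1}-d_t=b_t-a_t$ is positive when $d_t\le\frac13$ and negative when $d_t\ge\frac23$. Its absolute value is always below $10^{-3}$. Thus $d_{t+1}\in[\frac14,1]$, which completes the induction.

**The gradient stays large.** The formula for $b_t$ gives $6\eta\le\Phi_{t+1}^3-\Phi_t^3\le7\eta$. For $t<T$ we therefore have $x_t\le\Phi_t\le(101^3+7\sqrt T)^{1/3}$, and so

$$
|v_t|^2\ge\frac{4\sin^2(1/4)}{(101^3+7\sqrt T)^{2/3}}\ge cT^{-1/3}. \qquad∎
$$

Taking $\epsilon=T^{-1/4}$ shows that (5) fails in this example. Moreover, as $T\to\infty$,

$$
\sum_{t<T}\eta|v_t|\ge\sqrt c\,T^{1/3}\to\infty,
\qquad
\sum_{t<T}\gamma|h_t|=\Phi_T-\Phi_0\to\infty .
$$

These are the two sums asserted to be bounded in the proofs of Theorems B.2 and B.3 of Yuan et al. The proof of the main theorem in Appendix A.2 uses neither.
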